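# When Is an Ordered Quadratic Knapsack Problem Approximable?

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a quadratic Boolean function with non-negative coefficients under a knapsack constraint. The coefficient of a pair $i<j$ is a sum of a fixed number $m\ge6$ of terms $\alpha_i\beta_jK_{\tau(i)\tau(j)}$, or a limit of such sums. Here $\tau$ is non-decreasing and the kernel $K$ belongs to a prescribed family. The family is arbitrary, except that it contains the constant kernel, which gives the symmetric quadratic knapsack problem.

Our main result is a dichotomy. If the off-diagonal blocks of the kernels have submatrices that can be scaled to approach every identity matrix, then no finite approximation ratio is achievable unless P = NP. In every other case there is a polynomial-time constant-ratio algorithm and a quasi-polynomial approximation scheme. No bound on the rank is needed, and the knapsack constraint is met exactly.

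We also characterize the families that admit a PTAS, assuming the Almost-Exponential Time Hypothesis, and the families of rational kernels that admit an FPTAS, assuming a non-uniform version of FPT ≠ W[1].

**Keywords** Quadratic knapsack · Half-product · Dichotomy · Total sensitivity · Dynamic programming · Approximation scheme

## 1 Introduction

The subject of this paper is the problem

$$
\begin{aligned}
\text{Minimize}\quad & Z=\sum_{i<j}p_{ij}x_ix_j+\sum_{i<j}q_{ij}(1-x_i)(1-x_j)+\sum_{j}\mu_jx_j+\sum_j\nu_j(1-x_j)+\Gamma\\
\text{Subject to}\quad & \sum_j w_jx_j\le W,\qquad x_j\in\{0,1\},\ j=1,\dots,n,
\end{aligned}\tag{1}
$$

where all data are non-negative integers. Its optimal value is denoted by $Z^*$.

For $p_{ij}=q_{ij}=\alpha_i\beta_j$ and $w_j=\alpha_j$, this is the symmetric quadratic knapsack problem of Kellerer and Strusevich [11]. They convert any constant-ratio algorithm for it into a fully polynomial scheme and derive schemes for several scheduling problems. They close by asking for conditions under which a quadratic knapsack problem has such a scheme, or a constant-ratio algorithm. We answer this question for the classes defined next, which keep two features of their problem: the items are ordered, and the multipliers $\alpha_i,\beta_j$ are arbitrary.

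A *kernel* is a finite array $K=(K_{st})_{s\le t}$ of non-negative reals. Fix any family $\mathcal K$ of kernels that contains the $1\times1$ kernel $(1)$. An array indexed by the pairs $i<j$ is *admissible* if it is a limit of arrays of the form

$$\alpha_i\beta_jK_{\tau(i)\tau(j)},\qquad K\in\mathcal K,\quad \alpha_i,\beta_j\ge0,\quad \tau(1)\le\dots\le\tau(n).$$

Thus $\tau(i)$ is the type of item $i$, and $K$ says how types interact. *Problem* $(\mathcal K,m)$ consists of the instances of (1) in which each of $(p_{ij})$ and $(q_{ij})$ is a sum of $m$ admissible arrays. Only the numbers in (1) are given as input. Limits are allowed so that a family is not easy merely because its hard instances have very long encodings.

A *cut block* of $K$ is a matrix $(K_{st})_{s\le z\le t}$ with $z$ fixed. A *scaled submatrix* of a matrix is obtained by choosing rows and columns, in any order and possibly with repetition, and multiplying each by a non-negative number. A *pattern* is a limit of scaled submatrices of cut blocks of kernels in $\mathcal K$. Limits and scaled submatrices of patterns are again patterns. Consider three conditions.

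- **(K1)** Some identity matrix is not a pattern.
- **(K2)** For every $\theta>1$, some matrix with entries in $\{1,\theta\}$ is not a pattern.
- **(K3)** The cut blocks have bounded rank.

Condition (K3) implies the other two.

A *PTAS* provides, for each fixed $\varepsilon>0$, a polynomial-time algorithm that finds a feasible solution of value at most $(1+\varepsilon)Z^*$. An *FPTAS* does so in time polynomial in $1/\varepsilon$ and the input length $|I|$.

The *Almost-Exponential Time Hypothesis* (Almost-ETH) of [14] states that 3SAT on $n$ variables cannot be solved in $O(2^{n^{1-\gamma}})$ time for any $\gamma>0$. By the *clique hypothesis* we mean that there is no constant $c$ such that, for every fixed $k$, a $k$-clique can be detected in $O(n^c)$ time. This is a non-uniform version of FPT ≠ W[1].

**Theorem 1** *Fix $\mathcal K$ and $m\ge 6$.*

*(i) If (K1) holds, problem $(\mathcal K,m)$ has a polynomial-time constant-ratio algorithm, and for each fixed $\varepsilon>0$ it is approximable within $1+\varepsilon$ in $|I|^{O(\log^2n)}$ time. If (K1) fails, it is NP-hard to decide whether $Z^*=0$.*

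*(ii) If (K1) and (K2) hold, the problem has a PTAS. If (K2) fails, it has none under Almost-ETH.*

*(iii) If (K3) holds, the problem has an FPTAS. If (K3) fails and the kernels are rational, it has none under the clique hypothesis.*

The algorithms are deterministic and work for every fixed $m$. The main contribution is the algorithmic half of (i) and (ii). The algorithm in (iii) is standard state trimming, included for completeness.

We briefly review related work. The unconstrained prototype of (1) is the half-product [3]. Xu [20] gives a strongly polynomial FPTAS for the symmetric problem that needs no initial approximation; see also the survey [12]. These schemes, like the frameworks of [16, 19] and the low-rank results of [8], rely on describing a partial solution by a bounded number of quantities. Sampling dispenses with low rank for dense and metric problems [2, 9] and gives additive guarantees in quasi-polynomial time [4]. It uses a property of the whole matrix, however, whereas in our classes even a sparse path is admissible. For maximization, schemes are known under restrictions on the graph of non-zero coefficients: for the quadratic knapsack problem on graphs of bounded treewidth or with an excluded minor [17], and for constraint satisfaction on graphs of bounded rank-width [5].

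The difficulty in our setting is the following. The effect of the first $j$ decisions on later items can be summarized by a small weighted sample, using the sensitivity method of Langberg and Schulman [13]. A polynomial state space allows only a constant accuracy, and a dynamic program would incur the resulting loss $n$ times. Balanced merging, as in [10], still incurs it $\log n$ times. We show that a constant number of rounds suffices. The bounded-depth recursion is reminiscent of Simon's factorization forests [18], although that theorem is not used.

Section 2 presents the algorithms and Sect. 3 the matching hardness results. Section 4 classifies several natural kernels and gives a scheduling application. Section 5 lists open questions.

## 2 Approximation Algorithms

### 2.1 Path Formulation and Sensitivity

We treat a more general problem. An acyclic network has $N$ arcs. Arc $u$ has a weight $w_u$ and a cost $c_u$, and there is a cost $Q(u,v)$ whenever $u$ can precede $v$ on a path. All of these are non-negative integers. Functions of arcs are extended to sets of arcs, and to weighted sets, by summation. The cost of a path $X$ is

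$$Z(X)=\sum_{u\in X}c_u+\sum_{u\text{ before }v\text{ on }X}Q(u,v).$$

We seek a cheapest source–sink path of weight at most $W$.

For a node $z$, let $L(z)$ be the set of arcs on paths that end at $z$, and $R(z)$ the set of arcs on paths that start at $z$. Let $Q_z$ be the restriction of $Q$ to $L(z)\times R(z)$.

Problem (1) has nodes $0,\dots,n$ and two arcs from $j-1$ to $j$, one for each value of $x_j$. The constant $\Gamma$ is added to the cost of both arcs leaving node $0$. In problem $(\mathcal K,m)$, each $Q_z$ is a sum of $2m$ patterns.

Throughout, $\|\cdot\|$ is the maximum norm and vector inequalities are componentwise. For a non-negative matrix $M$, let $G$ range over the scaled submatrices of $M$ and of its transpose, and denote the rows of $G$ by $G_i$. Define

$$\sigma(M)=\sup\Big\{\sum_i\|G_i\| : \sum_iG_i\le\mathbf 1\Big\},$$

$$\rho_r(M)=\sup\Big\{\frac1r\,\mathbb E\Big\|\sum_{i=1}^r\xi_iG_i\Big\| : G\text{ has }r\text{ rows and entries in }[0,1]\Big\},$$

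where the $\xi_i$ are independent uniform signs. The first quantity is the worst-case total sensitivity [13], and the second is a Rademacher average. Both are subadditive in $M$.

We use the standard bound

$$\mathbb E\max_{g\in V}|\langle\xi,g\rangle|\le\sqrt{2r\ln(2|V|)}\qquad\text{for finite }V\subset[0,1]^r.\tag{2}$$

It gives $\rho_r(Q_z)\le\sqrt{2\ln(2N)/r}$, since only the largest multiple of a repeated column matters.

**Lemma 1** *Under (K1), $\sigma$ is bounded on patterns. Under (K1) and (K2), $\rho_r\to0$ uniformly on patterns as $r\to\infty$.*

*Proof* Let $G$ be a pattern or a transposed pattern with column sums at most 1, and put $T=\sum_u\|G_u\|$. Let row $u$ attain its maximum in column $v(u)$. Draw $u_1,\dots,u_h$ independently with probabilities $\|G_u\|/T$. The matrix with entries $G_{u_i,v(u_j)}/\|G_{u_i}\|$ has unit diagonal, and each other entry has expectation at most $1/T$. For some outcome the off-diagonal entries sum to at most $h^2/T$. Hence, if $T$ is unbounded, every identity matrix is a pattern.

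The second claim uses two known results. A set of rows is *$\gamma$-shattered* if there are levels $t_i$ such that, for each subset of these rows, some column is at least $t_i+\gamma$ on the subset and at most $t_i-\gamma$ on the rest of the set.

- If a matrix with $r$ rows and entries in $[0,1]$ has no $\gamma$-shattered set of more than $d$ rows, its columns can be covered by $r^{O(\log r)}$ balls of radius $4\gamma$. The implied constant depends only on $d$ and $\gamma$ [1].
- For every 0–1 matrix $B$ and every number of colors, there is a 0–1 matrix $B'$ with the following property. However the ones of $B'$ are colored, $B'$ has a submatrix that equals $B$ up to the order of rows and columns and whose ones have a single color. This is the induced bipartite Ramsey theorem [6, Sect. 9.3].

Suppose that $\rho_r$ does not tend to zero uniformly. By the first result and (2), there is $\gamma>0$ such that patterns with entries in $[0,1]$, or their transposes, have arbitrarily large $\gamma$-shattered sets. Keep only rows whose levels lie in a common interval of length $\gamma$. Then, for every 0–1 matrix, there is a pattern of the same size with entries in $[0,1]$ whose entries at the ones exceed its entries at the zeros by at least $\gamma$.

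Color each entry by its value rounded to a multiple of $1/h$. Apply the second result twice, for the ones and for the zeros, to a matrix that contains all $h\times h$ 0–1 matrices. Let $h\to\infty$ along a subsequence on which both colors converge. We obtain numbers $0\le a<b$ such that all matrices with entries in $\{a,b\}$ are patterns. This contradicts (K1) if $a=0$, and (K2) otherwise. □

From now until the end of Sect. 2.4, $\sigma$ is a fixed positive integer such that $\sigma(Q_z)\le\sigma$ for all $z$, and $\rho_r=\max_z\rho_r(Q_z)$. Put

$$k=2\sigma,\qquad\delta=1/k,\qquad\sigma'=2\sigma+1.$$

All linear combinations below have non-negative coefficients.

**Lemma 2** *Let $M$ be a scaled submatrix of some $Q_z$ or of its transpose, and let $g_1,g_2,\dots$ be combinations of rows of $M$.*

*(i) If $\sum_i g_i\le\mathbf1$, then $\sum_i\|g_i\|\le\sigma$.*

*(ii) The vectors $g_1,\dots,g_{k+1}$ cannot form a square matrix with unit diagonal and all other entries at most $\delta$.*

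*(iii) If $g_1,\dots,g_r$ are random and independent, with $\|g_i\|\le1$, then $\mathbb E\|\sum_i(g_i-\mathbb Eg_i)\|\le2\sigma r\rho_r$.*

*Proof* For (i), apply the definition of $\sigma$ to the list of all summands of all the $g_i$, and use the triangle inequality. In (ii), the column sums would be at most $1+k\delta=2$, so (i) would give $k+1\le2\sigma$.

For (iii), symmetrization bounds the left side by $2\,\mathbb E\|\sum\xi_ig_i\|$. Fix the $g_i$. By (i), each $g_i/\sigma$ is a convex combination of multiples of rows that have norm at most 1. The expectation over the signs is convex in each $g_i$, so it is at most $\sigma r\rho_r$. □

We also use a simple *splitting rule*. From a sequence of non-negative numbers with sum at most $a$, one can remove fewer than $r$ terms so that each of the at most $r$ remaining runs has sum at most $a/r$. To do so, scan the sequence and remove every term that would take the current run above $a/r$.

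### 2.2 States

Put $\kappa=2\sigma^2$ and $\lambda_0=2k\kappa^{k+1}$. The algorithm has an accuracy parameter $\lambda$ and two modes.

- In the *coarse mode*, $\lambda=\lambda_0$ and $\varepsilon=r=1$.
- In the *fine mode*, $\lambda=1+\varepsilon$ for a fixed rational $\varepsilon\in(0,1]$, and $r$ is an integer with
$$\max\{\rho_r,\ r^{-1/2}\}<\frac{\varepsilon^2}{32\sigma'^3}.\tag{3}$$

Let $U$ be the largest of $\lambda_0$, $N$, $r$, $4/\varepsilon$ and the sum of all costs. A number is *moderate* if it is zero or lies in $[U^{-20k},U^{20k}]$. Define

$$\Lambda=\{i\,2^e:\ i,e\in\mathbb Z,\ 0\le i\le6N+\lceil4/\varepsilon\rceil,\ |e|\le50k\log_2U\}.$$

Any number in $[U^{-40k},U^{40k}]$ can be rounded up to a member of $\Lambda$ within a factor $1+\varepsilon/2$.

Let $\mathcal D^+(z)$ be the set of combinations of at most $r+2k$ rows of $Q_z$, with repetition allowed and coefficients in $\Lambda$. Define $\mathcal D^-(z)$ in the same way from the columns. These sets have size $(r|I|)^{O(r)}$.

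**Lemma 3** *Let $g$ be a combination of rows of $Q_z$ with moderate entries.*

*(i) Some combination $\hat g$ of at most $k$ rows satisfies $g\le\hat g\le\lambda_0g$. Its coefficients are powers of two in $[U^{-22k},U^{22k}]$.*

*(ii) In either mode, some combination $\hat g$ of at most $r+k$ rows, with coefficients in $\Lambda$, satisfies $g\le\hat g\le\lambda g$.*

*The same holds for columns.*

*Proof* Assume $g\ne0$. The rows that occur in $g$ vanish wherever $g$ does, so we discard those columns. Scale the others so that $g=\mathbf1$. Write $\mathbf 1=\sum_us_uh_u$, where $h_u$ is a multiple of row $u$ with $\|h_u\|=1$. By Lemma 2(i), $T=\sum s_u$ lies in $[1,\sigma]$. In the original scale, the multiplier of row $u$ in $h_u$ is the least of the ratios $g(v)/Q(u,v)$ with $Q(u,v)>0$. It lies in $[U^{-20k-1},U^{20k}]$, so all coefficients below are in the required ranges.

(i) Choose rows one at a time. While there is a column $v_j$ in which all chosen rows are below $\kappa^{-k-1}$, choose $u_j$ with $h_{u_j}(v_j)\ge1/\sigma$. Such a row exists because $T\le\sigma$.

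Suppose that $k+1$ rows are chosen. The matrix with entries $\kappa^{j-i}h_{u_i}(v_j)/h_{u_j}(v_j)$ has unit diagonal, and its other entries are at most $\sigma/\kappa=\delta$. This contradicts Lemma 2(ii). So the process stops with at most $k$ rows, and

$$\mathbf1\le\kappa^{k+1}\sum_ih_{u_i}\le k\kappa^{k+1}\mathbf1.$$

Round the coefficients up to powers of two.

(ii) In the coarse mode, use (i). In the fine mode, draw $u_1,\dots,u_r$ independently with probabilities $s_u/T$. By Lemma 2(iii) and (3), some outcome satisfies

$$\Big\|\frac Tr\sum_ih_{u_i}-\mathbf1\Big\|\le2\sigma^2\rho_r\le\frac{\varepsilon}{16}.$$

Divide this combination by $1-\varepsilon/16$ and round its coefficients up to $\Lambda$. The result lies between $\mathbf 1$ and $(1+\varepsilon/7)(1+\varepsilon/2)\mathbf 1\le\lambda\mathbf 1$. □

### 2.3 Paths with Many Objectives

Fix nodes $s$ and $t$. Let $H$ be an auxiliary acyclic network whose paths have at most $N$ arcs. Each arc $e$ of $H$ has a weight and a vector $f(e)$ with three parts: a combination of rows of $Q_t$, a combination of columns of $Q_s$, and a non-negative number.

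**Lemma 4** *There is a procedure Select that, given $H$ and a target vector $F\ge0$, either fails or returns a source–sink path $X$ with $f(X)\le\lambda F$. If some source–sink path $P$ has $f(P)\le F$, it returns a path of weight at most $w(P)$. Its running time is the size of its input raised to the power $O(r)$.*

*Proof* Delete the arcs that are positive in a coordinate where $F$ is zero. Drop those coordinates, and scale the others so that $F=\mathbf1$. Lemma 2(i), applied to the first two parts, gives

$$\sum_{e\in P}\|f(e)\|\le\sigma'.$$

In the coarse mode, round each $\|f(e)\|$ down to a multiple of $1/N$. By dynamic programming, find a lightest path whose rounded sum is at most $\sigma'$. It satisfies $\|f(X)\|\le\sigma'+1\le\lambda_0$.

In the fine mode, put $\Delta=\sigma'/r$. The splitting rule removes fewer than $r$ arcs from $P$ and leaves runs with $\sum\|f(e)\|\le\Delta$. Try all choices of the removed arcs. A choice determines the ends of the runs.

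For each run, allow those paths between its ends on which the values $\|f(e)\|$, rounded down to multiples of $\Delta/N$, sum to at most $\Delta$. An allowed path $Y$ has $\|f(Y)\|\le2\Delta$. The allowed paths correspond to the source–sink paths of an acyclic network with $N+1$ copies of each node.

By linear programming, find unit flows in these networks, one for each run, of least total weight subject to the total of $f$ being at most $\mathbf1$. Both totals include the removed arcs. Decompose each flow into polynomially many paths, and try all ways to take one path from each decomposition. Return the lightest path with $f\le\lambda\mathbf1$ found over all trials.

For the correct choice of removed arcs, the linear program has value at most $w(P)$. Put $\chi=\varepsilon/(4\sigma')$. Independently for each run, take the lightest path of its decomposition with probability $\chi$, and otherwise draw a path according to the flow. Let $X$ be the resulting path, and let $w_0$ be its least possible weight. Then

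$$\mathbb E[w(X)-w_0]\le(1-\chi)(w(P)-w_0).$$

By Markov's inequality, $w(X)\le w(P)$ with probability at least $\chi$.

Furthermore, $\mathbb Ef(X)\le(1+2\Delta r\chi)\mathbf1=(1+\varepsilon/2)\mathbf1$. Apply Lemma 2(iii) to the first two parts of $f$, and a variance bound to the third. With (3), this gives

$$\mathbb E\|f(X)-\mathbb Ef(X)\|\le2\Delta\,(4\sigma r\rho_r+\sqrt r)<\frac{\varepsilon^2}{8\sigma'}=\frac{\chi\varepsilon}2 .$$

So $f(X)\le\lambda\mathbf1$ fails with probability less than $\chi$. Some outcome satisfies both requirements, and the procedure tries it. □

### 2.4 Dynamic Programming

For an $s$–$t$ path $X$, let $X^+=Q(X,\cdot)$ on $R(t)$ and $X^-=Q(\cdot,X)$ on $L(s)$. We say that $X$ *$\gamma$-imitates* a path $S$ with the same ends if

$$w(X)\le w(S),\qquad X^+\le\gamma S^+,\qquad X^-\le\gamma S^-.$$

If consecutive parts $S_i$ of a path are replaced by $\gamma$-imitations $X_i$, the result $\gamma$-imitates the whole path. Moreover,

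$$Q(X_i,X_j)\le\gamma Q(S_i,X_j)\le\gamma^2Q(S_i,S_j)\qquad(i<j).\tag{4}$$

Define the constants

$$\eta=\frac{\lambda-1}{\lambda^2},\qquad C=\frac{4\lambda^{6k+4}\lambda_0}{\delta^2},\qquad\pi=\Big\lceil\frac{2C}{\delta\eta^2}\Big\rceil .$$

**Algorithm Rounds**

1. Let $\mathcal F_0$ be the set of all one-arc paths.
2. For $\ell=0,\dots,k$, put all one-arc paths into $\mathcal F_{\ell+1}$. Then do the following for each pair of distinct nodes $s,t$ joined by a path.

   (a) Build a network $H$. Its nodes are a sink and the pairs $(z,D)$, where $z\ne t$ lies on an $s$–$t$ path and $D\in\mathcal D^+(z)$. Its source is $(s,0)$.

   (b) Consider each node $(z,D)$ and each non-empty $z$–$z'$ path $X$ that is a concatenation of at most $2\pi$ members of $\mathcal F_\ell$. If $z'=t$, add an arc with label $X$ from $(z,D)$ to the sink. Otherwise, add such an arc to every node $(z',D')$ with $D+X^+\le D'$ on $R(z')$.

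   (c) Give each such arc the weight $w(X)$ and the *length* $Z(X)+D(X)$. Its vector $f$ consists of $Q(X,\cdot)$ on $R(t)$, $Q(\cdot,X)$ on $L(s)$, and the length.

   (d) Run Select for every target in $\mathcal D^+(t)\times\mathcal D^-(s)\times\Lambda$. For each returned path, add the concatenation of its labels to $\mathcal F_{\ell+1}$.
3. Output a cheapest source–sink path in $\mathcal F_{k+1}$ of weight at most $W$.

Along a path of $H$ from the source, the state $D$ is an upper bound on $Y^+$, where $Y$ is the concatenation of the labels so far. Hence *the length of a source–sink path of $H$ is at least the cost of the path spelled by its labels*.

The analysis divides a path into phases, each of which makes the influence of its predecessor small. Rounding errors then die out from one phase to the next. Within a phase, some later arc is still strongly influenced by the preceding phase, and this adds one row and one column to a nearly diagonal matrix. By Lemma 2(ii), that can happen only $k$ times in nested fashion. The following definition records this matrix. It is used only in the analysis.

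A *frame of order $h$* for an $s$–$t$ path consists of non-negative weight vectors $x_1,\dots,x_h$ on $L(s)$, arcs $v_1,\dots,v_h\in R(t)$, and numbers $y_1,\dots,y_h\ge0$, such that

$$y_iQ(x_i,v_i)=1,\qquad y_jQ(x_i,v_j)\le\delta\quad(i\ne j).$$

Its associated functions are

$$a(u)=1+\sum_jy_jQ(u,v_j)\ \text{ on }L(t),\qquad b(v)=\sum_iQ(x_i,v)\ \text{ on }R(s).$$

To keep numbers moderate, we also require that $a\le U^{3h}$ and that the non-zero entries of the $x_i$ lie in $[U^{-3h},1]$.

A frame for a path is a frame for each of its subpaths. By Lemma 2(ii) applied to $Q_s$, there is no frame of order $k+1$.

**Lemma 5** *Let $0\le\ell\le k+1$, and let $S$ be a non-empty path with a frame of order $k+1-\ell$. Then some $X\in\mathcal F_\ell$ is a $\lambda^{3\ell}$-imitation of $S$ with*

$$Z(X)\le\lambda^{6\ell}Z(S)+C\,a(S)\,b(S).$$

*Proof* We use induction on $\ell$. For $\ell=0$ the statement is vacuous. Assume it for some $\ell\le k$, and put $\gamma=\lambda^{3\ell}$. Let $S$ be an $s$–$t$ path with a frame of order $h=k-\ell$.

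*Phases.* Divide $S$ into subpaths $S_1,\dots,S_J$, where $S_j$ ends at $z_j$, as follows. The phase $S_1$ is the first arc. For $j\ge2$, the phase $S_j$ is the shortest non-empty initial part $T$ of the remaining path such that

$$Q(S_{j-1},v)\le\eta\,Q(T,v)+\delta^{-2}\big(a(S_{j-1})+a(T)\big)\,b(v)\quad\text{for all }v\in R(\text{end of }T).\tag{5}$$

If there is no such part, $S_j$ is the whole remaining path. Put $A_j=a(S_{j-1})+a(S_j)$.

*Replacing one phase.* We claim that for $j\ge2$ there is a $\gamma$-imitation $X_j$ of $S_j$, made of at most $2\pi$ members of $\mathcal F_\ell$, such that

$$Z(X_j)\le\gamma^2Z(S_j)+\eta\big(A_j\,b(S_j)+Q(S_{j-1},S_j)\big).\tag{6}$$

For a one-arc phase, including $S_1$, take $X_j=S_j$. Otherwise, let $T$ be $S_j$ without its last arc. Then (5) fails for $T$ at some arc $v^*$. With $A=a(S_{j-1})+a(T)$ and $P=Q(S_{j-1},v^*)$, this means that

$$P>\eta\,Q(T,v^*)+\delta^{-2}A\,b(v^*).\tag{7}$$

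In particular $P\ge1$, as $P$ is an integer. Let $x_{h+1}$ give weight $\delta/A$ to each arc of $S_{j-1}$, and put $v_{h+1}=v^*$ and $y_{h+1}=A/(\delta P)$. Then $y_{h+1}Q(x_{h+1},v^*)=1$. For $i\le h$, the definition of $a$ and inequality (7) give

$$y_iQ(x_{h+1},v_i)\le\frac\delta A\,a(S_{j-1})\le\delta,\qquad y_{h+1}Q(x_i,v^*)\le\frac{A\,b(v^*)}{\delta P}\le\delta .$$

The size requirements follow from $1\le A\le U^{3h+1}$ and $1+1/\delta\le U$. We have therefore obtained a frame of order $h+1$ for $T$.

Using (7) again, its functions $a'$ and $b'$ satisfy

$$a'(T)\le A+\frac A{\delta\eta}\le\frac{2A}{\delta\eta},\qquad b'(T)=b(T)+\frac\delta A\,Q(S_{j-1},T).$$

Consequently,

$$a'(T)\,b'(T)\le\frac2{\delta\eta}\big(A_j\,b(S_j)+Q(S_{j-1},S_j)\big).$$

By the splitting rule, $T$ consists of fewer than $\pi$ single arcs and at most $\pi$ runs, each with $a'$-value at most $a'(T)/\pi$. Replace each non-empty run by the path given by the induction hypothesis for the new frame. Keep the single arcs and the last arc of $S_j$. By (4), the resulting path has cost at most

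$$\gamma^2Z(S_j)+\frac C\pi\,a'(T)\,b'(T).$$

The choice of $\pi$ now gives (6).

*Joining the phases.* We construct a source–sink path of $H$ with labels $X_1,\dots,X_J$. The size requirements on the frame ensure that all quantities rounded below are moderate.

Lemma 3(i) gives a combination $\hat b$ of at most $k$ rows of $Q_s$ with $b\le\hat b\le\lambda_0b$. For $j<J$, Lemma 3(ii) gives a combination $E_j$ of rows of $Q_{z_j}$ with

$$\lambda\gamma S_j^+\le E_j\le\lambda^2\gamma S_j^+ .$$

Put $B=\lambda^2\gamma/\delta^2$, and let $\omega$ be the power of two with $Ba(S)/(2N)<\omega\le Ba(S)/N$. Define

$$d_1=0,\qquad d_j=d_{j-1}+\omega\lceil BA_j/\omega\rceil,\qquad D_0=0,\qquad D_j=E_j+d_j\hat b .$$

Since $\sum_jA_j\le2a(S)$, we have $d_j\le3Ba(S)$. So $d_j/\omega$ is an integer not exceeding $6N$, and $D_j\in\mathcal D^+(z_j)$.

Clearly $D_0+X_1^+\le D_1$ if $J>1$. For $2\le j<J$, inequality (5) holds with $T=S_j$. Hence, on $R(z_j)$,

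$$
\begin{aligned}
D_{j-1}+X_j^+&\le\lambda^2\gamma\big(\eta S_j^++\delta^{-2}A_jb\big)+d_{j-1}\hat b+\gamma S_j^+\\
&=\lambda\gamma S_j^++BA_jb+d_{j-1}\hat b\ \le\ D_j .
\end{aligned}
$$

Thus the required path of $H$ exists.

To bound its length, note that $D_{j-1}$ is a combination of rows of $Q_{z_{j-1}}$ and that $X_j^-\le\gamma S_j^-$. For $j\ge2$ this gives

$$D_{j-1}(X_j)\le\gamma D_{j-1}(S_j)\le\lambda^2\gamma^2Q(S_{j-1},S_j)+3B\gamma\lambda_0\,a(S)\,b(S_j).$$

Add these bounds to (6). Use $A_j\le a(S)$, the inequality $\eta+\lambda^2\gamma^2\le\lambda^3\gamma^2$, and

$$\sum_jZ(S_j)+\sum_{j\ge2}Q(S_{j-1},S_j)\le Z(S).$$

Since $\eta+3B\gamma\lambda_0\le C/\lambda^2$, the length is at most

$$\Phi=\lambda^3\gamma^2Z(S)+\lambda^{-2}C\,a(S)\,b(S).$$

*Selection.* The path $Y=X_1\cdots X_J$ is a $\gamma$-imitation of $S$. By Lemma 3(ii) and the choice of $\Lambda$, some target in Step 2(d) lies between $(Y^+,Y^-,\Phi)$ and $\lambda(Y^+,Y^-,\Phi)$. For this target, Lemma 4 yields $X\in\mathcal F_{\ell+1}$ with

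$$w(X)\le w(S),\qquad X^\pm\le\lambda^2\gamma S^\pm,\qquad Z(X)\le\lambda^2\Phi=\lambda^5\gamma^2Z(S)+C\,a(S)\,b(S).$$

This completes the induction. □

**Theorem 2** *Fix $\sigma$, and suppose that $\sigma(Q_z)\le\sigma$ for all $z$. On every feasible instance, Algorithm Rounds finds a path of weight at most $W$ whose cost is at most $\lambda^{12\sigma+6}$ times the optimum. The coarse mode runs in polynomial time. The fine mode, for fixed $\varepsilon$ and $r$ satisfying (3), runs in $(r|I|)^{O(r^2)}$ time.*

*Proof* Apply Lemma 5 with $\ell=k+1$ to an optimal path and the empty frame, for which $b=0$.

Apart from the one-arc paths, each family $\mathcal F_\ell$ has at most one path for each pair of nodes and each target. Since $\pi$ is a constant, the families and the networks $H$ have size $(r|I|)^{O(r)}$. The time bounds follow from Lemma 4. □

Under (K1), Lemma 1 and subadditivity give a constant $\sigma$ for problem $(\mathcal K,m)$. The coarse mode then has a constant ratio, namely $2^{O(\sigma^2\log(2\sigma))}$. By (2), condition (3) holds for some $r=O(\log n)$. If (K2) also holds, Lemma 1 allows a constant $r$. After rescaling $\varepsilon$, we obtain the algorithmic statements of Theorem 1(i) and (ii).

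### 2.5 FPTAS

Under (K3), the matrices $Q_z$ have bounded rank, and trimming in the style of [19] suffices.

**Theorem 3** *If all $Q_z$ have rank at most a constant $d$, the path problem has an FPTAS.*

*Proof* Let $\varepsilon\le1$ and $\zeta=1+\varepsilon/(2N)$. Visit the nodes in topological order, extending stored paths from the source by one arc at a time. Classify the paths $X$ that reach $z$ by recording, for $Z(X)$ and for each entry of $X^+$, whether it is zero and, if not, which interval $[\zeta^i,\zeta^{i+1})$ contains it. Store a lightest path of each class.

The vectors $X^+$ lie in a space of dimension at most $d$. The $O(N^2|I|/\varepsilon)$ threshold hyperplanes cut this space into polynomially many faces, so there are polynomially many classes.

We have $Z(Xv)=Z(X)+c_v+X^+(v)$ and $(Xv)^+=X^++Q(v,\cdot)$. By induction, for each path $S$ of $i$ arcs from the source there is a stored $X$ with the same end such that $w(X)\le w(S)$, $X^+\le\zeta^iS^+$ and $Z(X)\le\zeta^iZ(S)$. Finally, $\zeta^N\le1+\varepsilon$. □

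## 3 Hardness of Approximation

In this section $p_{ij}=0$ and $w_j=1$, and coefficients that are not mentioned are zero. An item is *selected* if $x_j=0$, so the knapsack constraint is a lower bound on the number of selected items. Rational data are scaled to integers. The notation of Sect. 2 is no longer in force.

We use two kinds of admissible arrays.

- Suppose that all items of one set precede all items of another. Between the two sets we may place a scaled submatrix of a cut block, with rows and columns in their original order, and put zeros elsewhere.
- Suppose that the items are divided into intervals, with item $i$ in interval number $g(i)$. The array equal to $\alpha_i\beta_j$ within intervals and to zero elsewhere is admissible. It is the limit of $(\alpha_iH^{g(i)})(\beta_jH^{-g(j)})$ as $H\to\infty$.

By passing to a subsequence, we see that every pattern can be placed between two sets after a suitable permutation of its rows and columns.

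### 3.1 No Finite Ratio

The next construction is in the spirit of the layouts of graph subdivisions in [7].

**Theorem 4** *If (K1) fails and $m\ge4$, it is NP-hard to decide whether $Z^*=0$ in problem $(\mathcal K,m)$.*

*Proof* Arbitrarily large permutation matrices can be placed between two sets. By the Erdős–Szekeres theorem, either all identity matrices can be so placed, or all identity matrices with reversed columns can. Assume the former for now.

We reduce from Vertex Cover. Let $G$ have edges $e_1,\dots,e_M$, each regarded as two half-edges, and put $T=4M^2$. Let $V_0$ list the vertices of $G$. Let each of $V_1,\dots,V_{2T}$ list a copy of every half-edge, as follows.

- The list $V_1$ is sorted by incident vertex, in the order of $V_0$.
- The list $V_{2i}$ differs from $V_{2i-1}$ by at most one adjacent transposition.
- For $i\ge1$, the list $V_{2i+1}$ has the same order as $V_{2i}$.
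- The list $V_{2T}$ has the first halves of $e_1,\dots,e_M$, followed by their second halves.

Join each vertex to its half-edges in $V_1$. Join the copies of a half-edge in consecutive lists, and join the two halves of each edge in $V_{2T}$. The new graph is $G$ with every edge subdivided $4T$ times. Its vertex cover number therefore exceeds that of $G$ by $2TM$.

Order its vertices as $V_0,V_2,\dots,V_{2T},V_1,V_3,\dots,V_{2T-1}$. Divide its edges into four classes:

1. the edges between $V_{2i}$ and $V_{2i+1}$, for all $i\ge0$;
2. the edges between $V_{2i-1}$ and $V_{2i}$, for all $i\ge1$, omitting one edge of each transposed pair;
3. the omitted edges;
4. the edges inside $V_{2T}$.

Each class forms an identity matrix between two sets, with repeated columns in the first class. So the adjacency array is a sum of four admissible arrays. In the case of reversed columns, reverse the sequence $V_1,V_3,\dots,V_{2T-1}$ as a whole, and take the second halves in $V_{2T}$ in reverse order when constructing the lists.

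Let $(q_{ij})$ be the adjacency array. Then $Z^*=0$ exactly when the new graph has a vertex cover of size at most $W$. □

### 3.2 No PTAS

Manurangsi [14, Theorem 1] proves the following under Almost-ETH. No polynomial-time algorithm, given an $n$-vertex graph and an integer $k$, distinguishes graphs with a $k$-clique from graphs in which every $k$-vertex subgraph has edge density at most $2^{-\sqrt{\log n}}$. We need this only with density $1/20$, and we may assume $k\ge4$.

**Theorem 5** *If (K2) fails and $m\ge4$, problem $(\mathcal K,m)$ has no PTAS under Almost-ETH.*

*Proof* Let all matrices with entries in $\{1,\theta_0\}$ be patterns, and fix a rational $\theta\in(1,\theta_0]$. Every matrix with entries in $\{1,\theta\}$ is a convex combination of such a pattern and the all-ones matrix.

Take two copies $V'$ and $V''$ of the vertex set as items, with $V'$ first. Put $q_{u'v''}=1$ if $u=v$ or $uv$ is an edge, and give every other pair the coefficient $\theta$. For suitable orders within $V'$ and $V''$, this array is a sum of four admissible arrays: two between the copies and one inside each copy.

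The reduction need not find these orders. To see this, suppose that the graph has $\nu$ vertices. We show that every $\nu\times\nu$ matrix $B$ with entries in $\{1,\theta_0\}$ can be placed in its given order. Take a random $h\nu\times h\nu$ matrix with these entries. For fixed orders of its rows and columns, it divides into $h^2$ independent $\nu\times\nu$ blocks. The probability that none equals $B$ is $(1-2^{-\nu^2})^{h^2}$. For large $h$ this is less than $((h\nu)!)^{-2}$. So some pattern contains $B$ in the given order however its rows and columns are permuted, and hence $B$ can be placed.

Require at least $2k$ selected items. An optimal solution selects exactly $2k$. Its value is $\theta k(2k-1)-(\theta-1)e$, where $e$ counts the selected pairs with coefficient 1.

A $k$-clique gives $e=k^2$. In the sparse case, the selected items are copies of between $k$ and $2k$ vertices. By averaging, these vertices span at most $k^2/10$ edges, so $e\le k^2/5+k\le k^2/2$. The optimal values in the two cases differ by a factor of at least $1+(\theta-1)/(4\theta)$. □

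### 3.3 No FPTAS

**Theorem 6** *If the kernels are rational, (K3) fails and $m\ge6$, problem $(\mathcal K,m)$ has no FPTAS under the clique hypothesis.*

*Proof* Fix $k\ge2$, and put $h=k^2$, $g=h^2$ and $d=2hg^2+1$. Take a non-singular submatrix of order $gd$ of a cut block. Divide its rows, and its columns, into $g$ consecutive bands of size $d$. Call one of the resulting $d\times d$ cells *rich* if its rank is at least $2h$.

If $g-1$ bands covered all rich cells, the rank would be at most $(g-1)d+2hg^2<gd$. By König's theorem, there are thus $g$ rich cells with no common band. By the Erdős–Szekeres theorem, $h$ of them form a monotone sequence. Number these by increasing row band. Let $M^{ee'}$ be the cell in the row band of the $e$th and the column band of the $e'$th.

There are vectors $a_e,b_e\in\mathbb Q^d$ such that

$$a_e^{\mathsf T}M^{ee'}b_{e'}=\begin{cases}1,&e=e',\\0,&e\ne e'.\end{cases}\tag{8}$$

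Indeed, choose them in order of $e$. The earlier choices confine each of $a_e$ and $b_e$ to a subspace of codimension less than $h$. The bilinear form $M^{ee}$ has rank at least $2h$, so it does not vanish on this pair of subspaces. All these objects depend only on $k$ and $\mathcal K$.

We use the grid formulation of the clique problem; cf. [15]. Let $G$ have vertices $1,\dots,\nu$ and at least one edge. Site $(i,j)$ of a $k\times k$ grid must choose an *allowed pair* $(u,v)$, which means that $u=v$ if $i=j$, and that $uv$ is an edge otherwise. Neighbors in a row must agree on $u$, and neighbors in a column must agree on $v$. This is possible exactly when $G$ has a $k$-clique.

Color the grid as a chessboard. List the black sites and then the white sites, each in row-major order. Reverse the white list if the sequence of cells is decreasing. According to their direction, the neighboring pairs form four monotone matchings from black to white sites.

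Replace each site by $d$ consecutive groups of items, with one item in each group for each allowed pair. Require at least $dk^2$ selected items. One admissible array imposes a large penalty on two selected items in the same group. It forces an optimal solution to be *proper*, that is, to select exactly one item from each group.

On proper solutions we may use multipliers of either sign with any admissible array whose entries depend only on the groups. Adding a constant to all multipliers changes the value only by linear and constant terms. We compensate for the linear terms, and then make all linear coefficients non-negative by adding a common constant. The objective changes by a known constant.

Number the allowed pairs of each site. For each two groups of a site, add a large multiple of the squared difference between the numbers they select. This takes one array and linear terms. It forces all groups of a site to agree.

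Finally, consider one of the four matchings, with its edges numbered $e=1,2,\dots$ in order. Let $\varphi_{es}$ be the coordinate tested by $e$ in the pair selected by group $s$ of its black end. Define $\psi_{et}$ in the same way for its white end. One array and linear terms produce

$$\sum_e(\varphi_{e1}^2+\psi_{e1}^2)-2\sum_{e,e'}\sum_{s,t}\varphi_{es}\,a_e(s)\,M^{ee'}_{st}\,b_{e'}(t)\,\psi_{e't}.$$

When the groups of each site agree, (8) shows that this equals $\sum_e(\varphi_{e1}-\psi_{e1})^2$.

We have used six arrays, and $Z^*$ equals a known constant exactly when $G$ has a $k$-clique. For fixed $k$ there are $O(\nu^2)$ items. After denominators are cleared, all numbers, including the two penalties, are $O(\nu^{c})$ for an absolute constant $c$. An FPTAS would therefore compute $Z^*$ exactly, in polynomial time with an exponent independent of $k$. □

This completes the proof of Theorem 1.

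## 4 Applications

The kernel $(1)$ is understood to be added to each family below. Observe that (K1) and (K2) are unchanged when all kernel entries are raised to the same positive power.

### 4.1 Distances

Let $K_{st}$ be the distance between the $s$th and $t$th points of an arbitrary sequence in a metric space.

**Corollary 1** *Let $m\ge6$ be fixed. For general metrics, problem $(\mathcal K,m)$ has a constant-ratio algorithm and a quasi-polynomial scheme, but no PTAS under Almost-ETH. For any fixed positive power of Euclidean distance, in unrestricted dimension, it has a PTAS.*

*Proof* We first repeat the usual sensitivity estimate for distances; cf. [13]. Let $G_{uv}=x_uy_v\operatorname{dist}(u,v)$ have column sums at most 1, with $\sum x_u=1$. Put $\Delta_v=\sum_ux_u\operatorname{dist}(u,v)$, and let column $z$ minimize this quantity. Then $\operatorname{dist}(z,v)\le2\Delta_v$, and so

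$$G_{uv}\le x_u\big(\operatorname{dist}(u,z)/\Delta_z+2\big),$$

where the first term is omitted if $\Delta_z=0$. The row maxima sum to at most 3, so the identity matrix of order 4 is not a pattern. This proves (K1). Condition (K2) fails for general metrics, because any assignment of distances 1 and 2 is a metric.

It remains to prove (K2) for squared Euclidean distances. Suppose that $G_{uv}=x_uy_v|P_u-P'_v|^2$ is close to the $\{1,\theta\}$-matrix with $r$ rows and all $2^r$ possible columns, where $r$ is even. Its rank exceeds one, so we may normalize to $\sum x_u=1$, $\sum x_uP_u=0$ and $\sum x_u|P_u|^2=1$. Then $G_{uv}=\langle a_u,b_v\rangle$, where

$$a_u=x_u\big(|P_u|^2,\sqrt2P_u,1\big),\qquad b_v=y_v\big(1,-\sqrt2P'_v,|P'_v|^2\big).$$

Here $\sum|a_u|=2$. Also, $|b_v|$ equals the sum of column $v$, which is at most $2\theta r$.

Choose $r/2$ rows with $|a_u|\le4/r$. Some signed sum of these $a_u$ has length at most $4/\sqrt r$, so the same signed sum of rows of $G$ has all entries at most $8\theta\sqrt r$ in absolute value. In the limiting matrix, every signed sum of $r/2$ rows has an entry of absolute value at least $(\theta-1)r/4$. This is a contradiction for large $r$. □

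### 4.2 Time Lags

Let $K_{st}=\phi(y_t-y_s)$ for arbitrary real times $y_1\le y_2\le\cdots$. For fixed $m\ge6$ we obtain the following.

| $\phi(x)$ | Result |
|---|---|
| $e^{-x}$, or $(1+x)^a$ with integer $a\ge0$ | FPTAS |
| $(1+x)^a$ with real $a>0$ | PTAS |
| $e^{-x^2}$, or $(1+x)^a$ with $a<0$ | No finite ratio unless P = NP |

In the first row the cut blocks have bounded rank. The second row follows from the case $a=1$ by taking powers.

For negative powers it suffices to treat $a=-1$. Take row times $-H^i$ and column times $H^j$, for $1\le i,j\le h$. The scaled matrix $2H^{(i+j)/2}/(1+H^i+H^j)$ tends to the identity as $H\to\infty$. For $e^{-x^2}$, take row times $Hi$ and column times $H(j+h)$. The matrix scales to $e^{-H^2(i-j)^2}$, which also tends to the identity.

### 4.3 Scheduling with a Non-Availability Interval

Consider the non-resumable single machine problem of [11], with one non-availability interval and the total weighted completion time as the objective. Suppose, in addition, that any two jobs on the same side of the interval incur a charge equal to their dissimilarity.

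The charge depends only on the partition of the jobs, so Smith's order remains optimal on each side. The formulation in [11, Sect. 3.1] therefore becomes an instance of (1), in which each quadratic coefficient is a product plus a dissimilarity. By Corollary 1, this problem has a constant-ratio algorithm for metric dissimilarities and a PTAS for Euclidean or squared Euclidean ones. The dissimilarities need not be related to Smith's order.

## 5 Conclusion

For ordered quadratic knapsack minimization with arbitrary multipliers, scaled identity matrices are the only obstacle to a constant ratio. Under the stated hypotheses, the only further obstacle to a PTAS is the presence of all two-valued patterns, and for rational kernels the obstacle to an FPTAS is unbounded rank. The algorithms apply to any problem whose solutions are the paths of a given acyclic network, subject to one knapsack constraint and to the same conditions on the matrices $Q_z$.

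The constants and exponents in Theorem 2 are large, and we have not shown that the algorithm is strongly polynomial. It would be interesting to determine the best polynomial-time ratio for a family that satisfies (K1) but not (K2), and to extend Lemma 5 from paths to trees. Our hardness proofs use $p_{ij}=0$ and up to six summands. The classification for a single summand, or under the restriction $p_{ij}=q_{ij}$, remains open.
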